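\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint}

\newtheorem{theo}{Theorem}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textbf{Sharp Besov regularity for elliptic equations with an
arbitrary monotone graph and a source term}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dirichlet problem $Au+\beta(u)\ni g$ in a bounded $C^3$ domain.
Here $A$ is a uniformly elliptic operator in nondivergence form, with
Lipschitz coefficients and a nonnegative zero order term, and $\beta$ is any
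maximal monotone graph with $0\in\beta(0)$. For $1<p<\infty$ and $0<s<1/p$ we
prove that $g\in B^s_{p,q}$ implies $u\in B^{2+s}_{p,q}$ up to the boundary.
In the interior we also obtain the endpoints: $g\in B^{1/p}_{p,1}$ implies
$u\in B^{2+1/p}_{p,\infty}$, and a Dini continuous $g$ gives $u\in C^{1,1}$.
All constants are independent of $\beta$. The threshold $1/p$ and the two fine
indices at the threshold are optimal. We apply the results to the optimal
control of an obstacle.
\end{abstract}

\noindent{\small\textbf{AMS Classification (2020):} 35J61, 35B65, 35R35, 49J40.}

%-----------------------------------------------------------------------
\section{Introduction}
%-----------------------------------------------------------------------

Obstacle problems, two-phase membranes and the implicit time steps of the
Stefan and porous medium equations are all instances of the inclusion
\begin{equation*}
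Au+\beta(u)\ni g\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation*}
where $A$ is a second order elliptic operator and $\beta$ is a maximal
monotone graph. In the optimal control of such problems, optimality conditions
are usually reached by replacing $\beta$ with a smooth penalization and
passing to the limit, see Barbu \cite{Barbu}. This calls for estimates that do
not depend on $\beta$.

Ghanem \cite{Gh} follows this route when the control is an obstacle
$\varphi\in H^2$ and the state equation has a source term $f\in L^2$. A
uniform $L^2$ bound on the penalization term places the optimal state $y$ in
$H^2$, while the optimality system gives the optimal obstacle one more
derivative. This raises the question of how much regularity above $H^2$ passes
from the obstacle and the source to the state, and whether it is kept along
the penalization. With $u=y-\varphi$ and $g=f-A\varphi$, we are asking for
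which spaces $X$ the estimate $\|D^2u\|_X\le C\|g\|_X$ holds with $C$
independent of $\beta$.

Differentiating the equation produces the coefficient $\beta'(u)$, of which
only the sign is known. Moreover $D^2u$ may jump even when $g$ is constant, so
the decay of oscillations behind linear Schauder theory is not available. For
a general graph there is no single free boundary to study, since $\beta$ may
have a dense set of jumps.

The estimate for $X=L^p$, $1<p<\infty$, is due to Brezis and Stampacchia
\cite{BSta} for obstacles and to Brezis and Strauss \cite{BStr} for general
graphs. For the obstacle problem, Brezis \cite{Br} found the threshold $2+1/p$
for the differentiability of $u$ in $L^p$; see also Brezis and Kinderlehrer
\cite{BK}. These results on the threshold require $g$ to be bounded and to
have a full derivative in the sense of measures. They come from interpolating
an $L^1$ estimate of differences with an $L^\infty$ bound. For a bounded
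source with $s<1$ derivatives, that method yields only $s/p$ derivatives of
$Au$ in $L^p$.

Boundedness of $D^2u$ was proved by Frehse \cite{Fr} for the obstacle problem
and by Uraltseva \cite{Ur} for the two-phase membrane. Shahgholian \cite{Sh}
obtained it for $\Delta u=\Psi(x,u)$, with $\Psi$ Lipschitz in $x$ and
$\partial_u\Psi$ bounded below, by the Alt--Caffarelli--Friedman formula.
Edquist, Lindgren and Shahgholian \cite{ELS} treated the two-phase membrane
with H\"older coefficients. Indrei, Minne and Nurbekyan \cite{IMN} allow Dini,
and even weaker, dependence on $x$. In exchange they need $\Psi$ to be Dini
continuous in $u$, except possibly at a single level, where further conditions
are imposed.

In this paper $\Omega$ is a bounded $C^3$ domain, $A$ is in nondivergence form
with Lipschitz coefficients and a nonnegative zero order term, and $\beta$ is
any maximal monotone graph with $0\in\beta(0)$. We prove
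(Theorem~\ref{T:global}) that
\begin{equation*}
\|u\|_{B^{2+s}_{p,q}(\Omega)}\le C\|g\|_{B^{s}_{p,q}(\Omega)},
\qquad 1<p<\infty,\quad 0<s<1/p,\quad 1\le q\le\infty,
\end{equation*}
with $C$ independent of $\beta$. Below the threshold, therefore, a monotone
nonlinearity costs no regularity at all. On subdomains $\Omega'\Subset\Omega$
we also reach the threshold (Theorem~\ref{T:end}):
\begin{equation*}
\|u\|_{B^{2+1/p}_{p,\infty}(\Omega')}\le C\|g\|_{B^{1/p}_{p,1}(\Omega)} .
\end{equation*}
Neither the threshold nor the indices $1$ and $\infty$ can be improved
(Theorem~\ref{T:sharp}). The counterpart for $p=\infty$ is an interior
$C^{1,1}$ estimate for Dini data. It also holds for $\Delta u=\Psi(x,u)$ with
$\Psi$ bounded, nondecreasing in $u$ and uniformly Dini continuous in $x$
(Theorem~\ref{T:dini}). This lowers the Lipschitz hypothesis in Shahgholian's
theorem to the Dini condition of the linear theory.

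The proof uses an excess which measures the distance from each $\partial_iu$
to the affine functions \emph{that do not change sign}. We show that, as the
balls shrink, this excess stays below a fixed multiple of its initial value
plus the accumulated oscillation of the data. The excess is in turn controlled
by the mollified Laplacian of $\sum_i|\partial_iu|$, which is almost
nonnegative and whose integral is conserved from one scale to the next. A
product of the two quantities is then almost monotone. Comparison on balls as
a way to fractional differentiability goes back to Campanato's method, see
\cite{Mi,BDW}. The use of $|\partial_iu|$ comes from the classical $BV$
estimate, and the excess was suggested by the theorem of Bourdaud and Meyer
\cite{BM} and Oswald \cite{Os} on the map $w\mapsto|w|$. The idea of following
an averaged Hessian across scales is taken from \cite{ALS,IMN}.

Section 2 fixes the notation and the hypotheses. Section 3 contains the
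estimates, which are proved for a regularized equation. In Section 4 we pass
to the limit, prove sharpness and return to the control problem.

%-----------------------------------------------------------------------
\section{The state equation}
%-----------------------------------------------------------------------

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain of class $C^3$, and
$d(x):=\dist(x,\R^n\setminus\Omega)$. We write $B_r=B_r(0)$. For a ball $B$,
$tB$ is the concentric ball dilated by $t$, and $w_B:=\fint_Bw$ is the mean of
$w$. Matrices carry the Euclidean product $M:N$ and the associated norm. We
consider
\begin{equation*}
Au:=-a:D^2u+b\cdot\nabla u+cu ,
\end{equation*}
where
\begin{equation*}
\left\{
\begin{array}{l}
a,\ b,\ c\ \text{are Lipschitz continuous on }\overline\Omega,\\[2pt]
a\ \text{is symmetric},\quad a\ge\lambda I\ \text{with }\lambda>0,\quad c\ge0 .
\end{array}\right.
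\tag{$\mathbf H$}
\end{equation*}
The coefficients are extended to bounded functions on $\R^n$ with the same
properties. Linear elliptic theory is used as in \cite{GT}.

For an open set $D$ and $1\le p\le\infty$, the modulus of continuity in $L^p$ is
\begin{equation*}
\omega_p(w,r;D):=\sup_{|h|\le r}\|w(\cdot+h)-w\|_{L^p(D\cap(D-h))}.
\end{equation*}
For $0<s<1$, $1\le q\le\infty$ and a nonnegative function $X$ of $r$, put
$[X]_{s,q}:=\|r^{-s}X(r)\|_{L^q((0,1),dr/r)}$. The Besov norms are
\begin{equation*}
\begin{split}
\|w\|_{B^s_{p,q}(D)}&:=\|w\|_{L^p(D)}+[\omega_p(w,\cdot\,;D)]_{s,q},\\
\|u\|_{B^{2+s}_{p,q}(D)}&:=\|u\|_{W^{2,p}(D)}+\|D^2u\|_{B^s_{p,q}(D)}.
\end{split}
\end{equation*}
On $\Omega$ we have $B^s_{p,p}=W^{s,p}$ and $B^s_{2,2}=H^s$. If $X$ is bounded
and nondecreasing and $r_k\downarrow0$ is a geometric sequence, then
$[X]_{s,q}+\sup X$ is equivalent to $\|(r_k^{-s}X(r_k))_k\|_{\ell^q}+\sup X$.
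We denote by $\widetilde w$ the extension of $w$ by zero outside $\Omega$, and
we recall (see \cite{DS,Tr}) that
\begin{equation}\label{zero}
\|\widetilde w\|_{B^s_{p,q}(\R^n)}\le C\|w\|_{B^s_{p,q}(\Omega)}
\qquad\text{if }1<p<\infty,\ 0<s<1/p .
\end{equation}

Let $\beta$ be a maximal monotone graph in $\R\times\R$ with $0\in\beta(0)$,
and let $g\in L^p(\Omega)$, $1<p<\infty$. The state equation asks for
$u\in W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega)$ and $\xi\in L^p(\Omega)$ such that
\begin{equation*}
Au+\xi=g,\qquad \xi\in\beta(u)\quad\text{a.e. in }\Omega.
\tag{$\mathcal E$}
\end{equation*}
It has exactly one solution, as we check in Lemma~\ref{L:limit}.

The obstacle problem corresponds to the graph $\beta_o$ given by
$\beta_o(t)=\{0\}$ for $t>0$, $\beta_o(0)=(-\infty,0]$ and
$\beta_o(t)=\emptyset$ for $t<0$. Given an obstacle
$\varphi\in\mathcal U:=H^2(\Omega)\cap H^1_0(\Omega)$ and a source
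$f\in L^2(\Omega)$, the state is $\cT(\varphi):=\varphi+u$, where $u$ solves
$(\mathcal E)$ with $\beta=\beta_o$ and $g=f-A\varphi$. Replacing $\beta_o$ by
a continuous nondecreasing penalization $\beta_\delta$ with
$\beta_\delta(0)=0$ defines $\cT^\delta(\varphi)$.

Throughout, $C$ may depend on $n$, $\Omega$, $A$, the exponents and a
subdomain $\Omega'$. It never depends on $\beta$ or $g$.

%-----------------------------------------------------------------------
\section{Approximation of problem $(\mathcal E)$}
%-----------------------------------------------------------------------

In this section $\beta$ is a nondecreasing Lipschitz function with
$\beta(0)=0$, and $g$ is Lipschitz on $\overline\Omega$. Then
$\pm A^{-1}|g|$ are a supersolution and a subsolution. By monotone iteration
and Schauder theory, $(\mathcal E)$ has a solution $u\in C^2(\overline\Omega)$,
with $\xi=\beta(u)$. In the statements that concern an equation in a single
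ball, the condition $\beta(0)=0$ is not assumed. We fix $1<p<\infty$.

\subsection{First estimates}

We begin with the usual nondegeneracy argument. It will be applied both to $A$
and to $-\Delta$.

\begin{lem}\label{L:nd}
For each $R>0$ there is $c_0>0$ with the following property. Let $B$ be a ball
of radius $r\le R$ and let $M>0$. Let $w\ge0$ be locally Lipschitz in $B$, of
class $W^{2,n}_{\rm loc}$ in $\{w>0\}$, with $Aw\le-M$ there. If
$\fint_Bw\le c_0Mr^2$, then $w=0$ in $\frac9{10}B$.
\end{lem}

\begin{proof}
The operator can be written in divergence form, and $w$ is a weak subsolution
in $B$. Hence $S:=\sup_{\frac{19}{20}B}w\le Cc_0Mr^2$. For
$x_0\in\frac9{10}B$, the function $z=400\,S|x-x_0|^2/r^2$ satisfies
$Az\ge-CS/r^2\ge-M$ in $B$ if $c_0$ is small. The maximum principle in
$\{w>0\}\cap B_{r/20}(x_0)$ gives $w\le z$ there, so $w(x_0)=0$.
\end{proof}

\begin{corol}\label{C:sup}
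If $v\in C^2(B_1)$ and $\Delta v=\beta(v)$, then
$\sup_{B_{7/8}}|\Delta v|\le C\fint_{B_1}|\nabla v|$.
\end{corol}

\begin{proof}
Let $\gamma=v(x_0)$ be the maximum of $v$ on $\overline B_{7/8}$. Then
$M=\beta(\gamma)$ is the maximum of $\Delta v$ on that ball. If $M>0$, then
$x_0$ is not a local maximum of $v$, so $(v-\gamma)^+$ does not vanish
identically in $B_{9/10}$. Lemma~\ref{L:nd} gives
\begin{equation*}
c_0M\le\fint_{B_1}(v-\gamma)^+\le\fint_{B_1}|v-v_{B_{7/8}}|
\le C\fint_{B_1}|\nabla v| .
\end{equation*}
The same argument applies to $-v$.
\end{proof}

Put $p_0=(1+p)/2$ and
$\cM g(x):=\sup_{r>0}\big(\fint_{B_r(x)}|\widetilde g|^{p_0}\big)^{1/p_0}$.
The operator $\cM$ is bounded on $L^p$.

\begin{theo}\label{T:max}
We have $|\xi|\le C\cM g$ in $\Omega$. Consequently
\begin{equation}\label{Lp}
\|\xi\|_{L^p(\Omega)}+\|u\|_{W^{2,p}(\Omega)}\le C\|g\|_{L^p(\Omega)} .
\end{equation}
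\end{theo}

\begin{proof}
We may assume $g\not\equiv0$. Fix $x_0\in\Omega$; all balls in this proof are
centred at $x_0$. Put $M=K\cM g(x_0)$, with $K$ large, and
$\gamma=\sup\{t:\beta(t)\le M\}>0$. We claim that $u(x_0)\le\gamma$, and may
suppose $\gamma<\infty$. The function $w=(u-\gamma)^+$ has compact support in
$\Omega$. We extend it by zero, and note that $Aw\le|g|-M$ in $\{w>0\}$.

For $r\le R:=\operatorname{diam}\Omega$, let $z_r\ge0$ solve
$Az_r=|\widetilde g|$ in $B_r(x_0)$ with zero boundary values. The rescaled
$W^{2,p_0}$ estimate gives $\fint_{B_r(x_0)}z_r\le Cr^2\cM g(x_0)$. By the
maximum principle, $w\le z_R$. Suppose that $w\le z_{2r}$ in $B_r(x_0)$. Then
$(w-z_r)^+$ has mean at most $Cr^2M/K$ on $B_r(x_0)$, and $A(w-z_r)\le-M$
where $w>z_r$. For $K$ large, Lemma~\ref{L:nd} gives $w\le z_r$ in
$B_{r/2}(x_0)$. By induction this holds for all $r=2^{-k}R$, and so
$w(x_0)=0$. Thus $\xi(x_0)\le M$. The lower bound is symmetric, and \eqref{Lp}
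follows from $Au=g-\xi$.
\end{proof}

The next lemma collects the $L^1$ contraction of \cite{BStr} and Kato's
inequality \cite{Ka}.

\begin{lem}\label{L:comp}
Let $L=a^0:D^2$, where $a^0$ is the identity or a value of $a$. Let $B$ be a
ball of radius $r$, and let $u\in C^2(\overline B)$ satisfy $Lu=\beta(u)-F$.
Let $v$, the \emph{replacement} of $u$ in $B$, be the solution of
\begin{equation*}
Lv=\beta(v)-F_B\quad\text{in }B,\qquad v=u\quad\text{on }\partial B .
\end{equation*}
Then
\begin{equation}\label{comp}
\fint_B\Big(\frac{|u-v|}{r^2}+\frac{|\nabla(u-v)|}r+|L(u-v)|\Big)
\le C\fint_B|F-F_B| .
\end{equation}
Moreover $v\in W^{3,t}_{\rm loc}(B)$ for all $t<\infty$, and
\begin{equation}\label{kato}
\nabla Lv=\beta'(v)\nabla v\quad\text{a.e.},\qquad
L|\partial_iv|\ge|L\partial_iv|\quad\text{as distributions}.
\end{equation}
As usual, $\beta'(v)$ is taken to be zero where $\nabla v=0$.
\end{lem}

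\begin{proof}
The solution $v$ minimizes a strictly convex functional, and its regularity
follows because $\beta$ is Lipschitz. Since $\int_BL(u-v)\sgn(u-v)\le0$, we
have $\int_B|\beta(u)-\beta(v)|\le\int_B|F-F_B|$. This bounds $L(u-v)$ in
$L^1$, and the $W^{1,1}$ estimate for the Dirichlet problem gives
\eqref{comp}. Finally, the chain rule and Kato's inequality give
$L|\partial_iv|\ge\beta'(v)|\partial_iv|=|L\partial_iv|$.
\end{proof}

\subsection{A pointwise estimate}

Fix a radial function $\phi\in C_c^\infty(B_{1/2})$, nonincreasing in $|x|$,
with $\int\phi=1$. Let $\psi\in C_c^\infty(B_{1/2})$ be the radial solution of
$\Delta\psi=\phi-2^n\phi(2\,\cdot)$. The following sign property is a version,
uniform over all monotone functions, of the mechanism used in
\cite[Lemma 4.2]{IMN} for a single jump.

\begin{lem}\label{L:sign}
There is $\eps_0=\eps_0(n)>0$ such that the following holds. Let $Q$ be a
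symmetric matrix with $\tr Q=0$ and $|Q|=1$. If $V$ is continuous and
$|V(x)-Qx\cdot x|\le\eps_0$ in $B_{1/2}$, then
\begin{equation*}
\int\beta(V)\;Q:D^2\psi\,dx\ge0 .
\end{equation*}
\end{lem}

\begin{proof}
Write $\rho=|x|$ and $\pi(x)=Qx\cdot x$. Then
$Q:D^2\psi=\rho^{-2}\chi(\rho)\pi(x)$, where
\begin{equation*}
\chi(\rho)=\psi''-\frac{\psi'}\rho=\Delta\psi-\fint_{B_\rho}\Delta\psi
=\frac{J(2\rho)-J(\rho)}{|B_\rho|},\qquad
J(\rho):=\int_{B_\rho}\big(\phi-\phi(\rho)\big).
\end{equation*}
The function $J$ is nondecreasing. So $d\tau=\rho^{-2}\chi\,dx$ is a finite,
nonzero, nonnegative radial measure on $B_{1/2}$, and $\int\pi\,d\tau=0$. By
the layer cake formula it suffices to show that
$I(t):=\int_{\{V>t\}}\pi\,d\tau\ge0$ for all $t$.

If $t\ge\eps_0$, then $\pi\ge0$ on $\{V>t\}$. If $t\le-\eps_0$, then
$\pi\le0$ on $\{V\le t\}$, and $I(t)=-\int_{\{V\le t\}}\pi\,d\tau$. If
$|t|<\eps_0$, the sets $\{V>t\}$ and $\{\pi>0\}$ differ only where
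$|\pi|\le2\eps_0$, so $I(t)\ge\int\pi^+d\tau-2\eps_0\tau(B_{1/2})$. By
compactness $\int\pi^+d\tau$ has a positive lower bound independent of $Q$,
which determines $\eps_0$.
\end{proof}

In the next theorem $\rho_k=2^{-k}$ and $B^k=B_{\rho_k}$. It is essential that
the bound does not involve the size of the polynomial $P$.

\begin{theo}\label{T:point}
Let $u\in C^2(\overline B_1)$ satisfy $\Delta u=\beta(u)-F$, and put
$\sigma_k=\fint_{B^k}|F-F_{B^k}|$. Let $P$ be a polynomial of degree at most
two with
\begin{equation}\label{adm}
|D^2P|\le\tfrac12|\nabla P(0)| .
\end{equation}
Let $l\ge0$ be an integer, and suppose that
$\fint_{B_1}|\nabla(u-P)|+\sum_{k=0}^l\sigma_k\le E$. Then there is
$\zeta\in\R^n$ such that
\begin{equation*}
|\zeta|\le CE,\qquad\fint_{B^l}|\nabla(u-P)-\zeta|\le CE\rho_l ,
\end{equation*}
where $C$ depends only on $n$.
\end{theo}

\begin{proof}
It is enough to treat $E>0$. After dividing by $E$ and changing $\beta$, we
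may assume $E=1$ and $F_{B_1}=0$. Then $|F_{B^k}|\le2^n$ for $k\le l$. Let
$v_k$ be the replacement of $u$ in $B^k$. By \eqref{comp},
\begin{equation}\label{step}
\fint_{B^{k+1}}|v_{k+1}-v_k|\le C\rho_k^2,\qquad k<l .
\end{equation}
Put $S=|\nabla P(0)|$ and let $K=K(n)$ be large. We distinguish two cases.
\begin{itemize}
\item Case I: $S\le K$. Then $\nabla P$ and $D^2P$ are bounded in $B_1$, so we
may take $P=0$ and $\fint_{B_1}|\nabla u|\le C$.
\item Case II: $S>K$. In this case no constant below depends on $K$, which
allows us to choose $K$ along the way.
\end{itemize}

\emph{Step 1. We claim that}
\begin{equation}\label{lap}
|\Delta(v_k-P)|\le C\quad\text{in }\tfrac34B^k,\qquad0\le k\le l .
\end{equation}
In Case I, let $I$ be the closed interval $\{t:|\beta(t)|\le M\}$, with $M$ a
large constant. By Corollary~\ref{C:sup}, $v_0(\frac34B^0)\subset I$. Suppose
that $v_k(\frac34B^k)\subset I$ with $k<l$, and that $\gamma=\sup I$ is
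finite. By \eqref{step}, $(v_{k+1}-\gamma)^+$ has mean at most $C\rho_k^2$ on
$B^{k+1}$, with $C$ independent of $M$. Also $\Delta v_{k+1}\ge M-2^n$ where
$v_{k+1}>\gamma$. For $M$ large, Lemma~\ref{L:nd} gives $v_{k+1}\le\gamma$ in
$\frac34B^{k+1}$. The lower endpoint of $I$ is treated in the same way, and
\eqref{lap} follows by induction.

In Case II, Corollary~\ref{C:sup} gives $|\Delta(v_0-P)|\le CS$ in $B_{7/8}$.
So $\nabla(v_0-P)$ has norm at most $CS$ in $C^{0,1/2}(B_{5/6})$, and at most
$C$ in $L^1$. By interpolation, $|\nabla(v_0-P)|\le S/4$ in $B_{5/6}$ if $K$
is large. With $N_0=\nabla P(0)/S$, condition \eqref{adm} then yields
\begin{equation*}
N_0\cdot\nabla v_0\ge S/4,\qquad|\nabla v_0|\le2S\qquad\text{in }B_{5/6}.
\end{equation*}
Hence $v_0$, and with it $\Delta v_0=\beta(v_0)$, is nondecreasing in every
direction $N_0+z$ with $|z|\le1/8$. For $x\in\overline B_{3/4}$ we thus have
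$\Delta v_0(x)\le\Delta v_0$ on $B_{1/160}(x+N_0/20)$. Average this inequality
against a smooth probability density supported in that ball, and integrate by
parts once. We get $\Delta(v_0-P)(x)\le C\int_{B_1}|\nabla(v_0-P)|\le C$. The
opposite directions give the lower bound. Therefore
\begin{equation*}
|\beta(t)-\Delta P|\le C\qquad\text{for }t\in I:=v_0(\overline B_{3/4}).
\end{equation*}
Moving by $\pm N_0/4$, we see that $I$ contains
$[v_0(x)-S/16,\,v_0(x)+S/16]$ for each $x\in B_{1/2}$. On the other hand,
$\Delta|v_{k+1}-v_k|\ge-C$ in $B^{k+1}$ by Kato's inequality. With
\eqref{step}, this gives $|v_{k+1}-v_k|\le C\rho_k^2$ in $\frac34B^{k+1}$.
Summing, we find $|v_k-v_0|\le C$ in $\frac34B^k$. For $K$ large it follows
that $v_k(\frac34B^k)\subset I$, which proves \eqref{lap}.

\emph{Step 2. Averaged derivatives.} Put $w=u-P$,
$\phi_k=\rho_k^{-n}\phi(\cdot/\rho_k)$ and
\begin{equation*}
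\zeta_k=\int\phi_k\nabla w,\qquad H_k=\int\phi_kD^2w,\qquad\zeta=\zeta_l,
\qquad G=\nabla P(0)+\zeta .
\end{equation*}
By \eqref{comp} and \eqref{lap}, $\fint_{B_\rho}|\Delta w|\le C$ for
$\frac34\rho_l\le\rho\le\frac34$. Let $X(\rho)$ be the infimum of
$\rho^{-1}\fint_{B_\rho}|\nabla w-\ell|$ over affine vector fields $\ell$.
Comparison with a harmonic function gives $X(t\rho)\le CtX(\rho)+C_t$ for
these $\rho$ and $0<t\le\frac12$. Fixing $t$ small and iterating, we obtain
$X(\rho_k)\le C$ for $k\le l$. Since the averages against $\phi_k$ reproduce
affine fields,
\begin{equation}\label{bmo}
\fint_{B^k}|\nabla w-\zeta_k-H_kx|\le C\rho_k,\qquad k\le l.
\end{equation}
For the relevant indices we therefore have
\begin{equation}\label{rough}
|\zeta-\zeta_k|\le C\rho_k,\qquad
|\zeta|+|H_0|+|H_{k+1}-H_k|+|\tr H_k|\le C .
\end{equation}
In Case II we enlarge $K$ so that $|G|\ge S/2\ge1$. By \eqref{bmo}, it remains
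to prove that $|H_l|\le C$.

From \eqref{comp}, \eqref{lap}--\eqref{rough} and the interior gradient
estimate,
\begin{equation}\label{grad}
|\nabla v_k(x)-G-(D^2P+H_k)x|\le C\rho_k\qquad\text{in }\tfrac12B^k .
\end{equation}
With $\psi_k=\rho_k^{2-n}\psi(\cdot/\rho_k)$ we have
$\Delta\psi_k=\phi_k-\phi_{k+1}$ and $\int D^2\psi_k=0$. Hence, by
\eqref{comp},
\begin{equation}\label{incr}
H_k-H_{k+1}=\int\Delta w\,D^2\psi_k=\int\Delta v_k\,D^2\psi_k+O(\sigma_k).
\end{equation}
Let $j$ be the least index in $\{0,\dots,l\}$ with $|G|\ge\rho_j$, and let
$j=l$ if there is none. In Case II, $j=0$.

\emph{Step 3. The scales $k<j$.} Here we are in Case I, so $P=0$, and
$|G|<\rho_k$. Let $H_k^\circ$ be the trace-free part of $H_k$. By
\eqref{rough} and \eqref{grad},
\begin{equation*}
\big|\rho_k^{-2}\big(v_k(\rho_kx)-v_k(0)\big)-\tfrac12H_{k+1}^\circ x\cdot x\big|
\le C\qquad\text{in }B_{1/2}.
\end{equation*}
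If $|H_{k+1}^\circ|\ge2C/\eps_0$, we may apply Lemma~\ref{L:sign} with
$Q=H_{k+1}^\circ/|H_{k+1}^\circ|$, because $\Delta v_k$ is a nondecreasing
function of $v_k$. Together with \eqref{incr}, it gives
\begin{equation*}
|H_{k+1}^\circ|=Q:H_{k+1}\le Q:H_k+C\sigma_k\le|H_k^\circ|+C\sigma_k .
\end{equation*}
In every case $|H_{k+1}^\circ|\le\max\{C,\,|H_k^\circ|+C\sigma_k\}$. Since
$\sum\sigma_k\le1$, we conclude that $|H_j|\le C$.

\emph{Step 4. The scales $j\le k<l$.} Now $|G|\ge\rho_j$, $|D^2P|\le|G|$, and
$|H_k|\le C(1+k-j)$ by \eqref{rough}. So \eqref{grad} gives
\begin{equation*}
|\nabla v_k-G|\le\kappa_k|G|\quad\text{in }\tfrac12B^k,\qquad
\kappa_k:=C\,2^{j-k}(1+k-j).
\end{equation*}
Let $N=G/|G|$, and let $N'$ be a unit vector orthogonal to $N$. If
$\kappa_k\le\frac12$, then $|\partial_{N'}v_k|\le2\kappa_k\partial_Nv_k$ in
$\frac12B^k$. Multiply by $\beta'(v_k)$, and use \eqref{kato}, the divergence
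theorem and \eqref{lap}:
\begin{equation*}
\int_{\frac12B^k}|\partial_{N'}\Delta v_k|
\le2\kappa_k\int_{\frac12B^k}\partial_N\Delta(v_k-P)\le C\kappa_k\rho_k^{n-1}.
\end{equation*}
An integration by parts in \eqref{incr} now gives
\begin{equation*}
|(H_k-H_{k+1})N'|\le C(\kappa_k+\sigma_k).
\end{equation*}
By \eqref{rough}, this also holds when $\kappa_k>\frac12$. Summing over $k$,
we obtain $|H_lN'|\le C$ for all such $N'$. As $H_l$ is symmetric and has
bounded trace, $|H_l|\le C$.
\end{proof}

\subsection{Decay of the excess}

We return to the solution $u$ of $(\mathcal E)$. For a function $w$ on a ball
$B$ of radius $r$, let
\begin{equation*}
\alpha(w;B):=\frac1r\min_\ell\fint_B|w-\ell| ,
\end{equation*}
where $\ell$ runs over the affine functions. Let $\alpha_0(w;B)$ be the same
minimum over the affine functions that do not change sign in $B$. The
\emph{excess} of $u$ is
\begin{equation*}
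e(u;B):=\sum_{i=1}^n\alpha_0(\partial_iu;B).
\end{equation*}
Constants do not change sign, so $e(u;B)\le C\fint_B|D^2u|$. Clearly
$|e(u;B)-e(v;B)|\le Cr^{-1}\fint_B|\nabla(u-v)|$. We also have
\begin{equation}\label{abs}
\tfrac12\big(\alpha(w;B)+\alpha(|w|;B)\big)\le\alpha_0(w;B)
\le C\big(\alpha(w;2B)+\alpha(|w|;2B)\big).
\end{equation}
The first inequality holds because $|\ell|$ is affine on $B$ when $\ell$ does
not change sign. For the second, let $\ell$ attain $\alpha(w;2B)$. If $\ell$
does not change sign in $B$, we are done. Otherwise it vanishes at a point of
$B$, and so
$|\nabla\ell|\le C\alpha(|\ell|;2B)\le C(\alpha(w;2B)+\alpha(|w|;2B))$. We
then take the zero function as a competitor for $\alpha_0(w;B)$.

Let $0<\theta\le1/64$, $0<r_0\le1$, $r_k=\theta^kr_0$ and
$\Omega_k=\{d>r_k\}$. Until $\theta$ is fixed, $C$ may depend on it. Put
$g_0=g-b\cdot\nabla u-cu$. For $x\in\Omega_k$ and $B=B_{r_k}(x)$, define
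\begin{equation*}
e_k(x):=e(u;B),\qquad\eta_k(x):=\fint_B|g_0-(g_0)_B|+r_k\fint_B|D^2u| .
\end{equation*}
If we freeze the coefficients at a point $y\in B$, the equation becomes
\begin{equation}\label{freeze}
a(y):D^2u=\beta(u)-F,\qquad F=g_0+(a-a(y)):D^2u,
\end{equation}
and $\fint_B|F-F_B|\le C\eta_k(x)$. A \emph{chain} is a finite sequence
$x_j,\dots,x_k$, $0\le j\le k$, with $x_i\in\Omega_i$ and
$|x_{i+1}-x_i|<r_i/8$.

\begin{lem}\label{L:chain}
For every chain,
\begin{equation}\label{chain}
e_k(x_k)\le C\Big(e_j(x_j)+\sum_{i=j}^{k-1}\eta_i(x_i)\Big).
\end{equation}
Moreover, for every $x\in\Omega_0$,
\begin{equation}\label{hess}
|D^2u(x)|\le C\Big(\frac1{r_0}\fint_{B_{r_0}(x)}|\nabla u|
+\sum_{i\ge0}\eta_i(x)\Big).
\end{equation}
\end{lem}

\begin{proof}
Assume $k>j$. Let $E$ be the bracket in \eqref{chain}, and put $r=r_j$,
$y=x_k$. Note that $|y-x_i|\le r_i/7$. Let $\ell=(\ell_1,\dots,\ell_n)$ attain
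$e_j(x_j)$. Since no $\ell_i$ changes sign in $B_r(x_j)$, we have
$r|D\ell|\le|\ell(x_j)|$. Testing the curl of $\nabla u-\ell$ against a bump
function shows that the antisymmetric part of $D\ell$ is $O(E)$. Let $P$ be a
quadratic polynomial such that $\nabla P(x_j)=\ell(x_j)$ and $D^2P$ is the
symmetric part of $D\ell$. Then
\begin{equation*}
|D^2P-D\ell|\le CE,\qquad|\nabla P(y)|\ge\tfrac67r|D^2P| .
\end{equation*}

Put $\Lambda=\kappa r\,a(y)^{1/2}$, where $\kappa>0$ is a small constant. We
choose it so that $y+\Lambda B_1\subset B_{r/2}(y)$ and
$P(y+\Lambda\,\cdot)$ satisfies \eqref{adm}. If $y+\Lambda B_1$ does not
contain $B_{r_k}(y)$, then $r_k\ge r/C$, and \eqref{chain} follows from the
inclusion $B_{r_k}(y)\subset B_r(x_j)$. Otherwise let $l$ be the largest
integer such that $y+\Lambda B^l\supset B_{r_k}(y)$.

Each of the ellipsoids $y+\Lambda B^0,\dots,y+\Lambda B^l$ lies in a ball
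$B_{r_i}(x_i)$, $j\le i<k$, of comparable size, and each $i$ is used a bounded
number of times. So the mean oscillations on these ellipsoids of the function
$F$ in \eqref{freeze} add up to at most $CE$. Apply Theorem~\ref{T:point} to
$(\kappa r)^{-2}u(y+\Lambda\,\cdot)$ and to the corresponding rescaling of
$P$. In the original variables, we obtain $\zeta\in\R^n$ with
\begin{equation*}
|\zeta|\le CEr,\qquad\fint_{B_{r_k}(y)}|\nabla u-\ell-\zeta|\le CEr_k .
\end{equation*}
If the $i$-th component $\ell_i+\zeta_i$ does not change sign in $B_{r_k}(y)$,
this gives $\alpha_0(\partial_iu;B_{r_k}(y))\le CE$. Otherwise that component
vanishes at some $z\in B_{r_k}(y)\subset B_{r/2}(x_j)$. As $\ell_i$ has one
sign in $B_r(x_j)$, we get $\frac r2|\nabla\ell_i|\le|\ell_i(z)|\le CEr$. Then
$|\ell_i+\zeta_i|\le CEr_k$ in $B_{r_k}(y)$, and the zero function gives the
same bound. This proves \eqref{chain}.

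For \eqref{hess}, make the same change of variables with $j=0$, $x_i=x$ for
all $i$, and $P=0$. By Theorem~\ref{T:point}, the right-hand side of
\eqref{hess} bounds $r_k^{-1}\min_\zeta\fint_{B_{r_k}(x)}|\nabla u-\zeta|$ for
all large $k$. Let $k\to\infty$.
\end{proof}

Let $\varkappa$ be a smooth radial probability density which is positive
exactly in $B_{1/8}$, and let $\varkappa_k=r_k^{-n}\varkappa(\cdot/r_k)$. We
use the infinite convolutions
\begin{equation*}
\Phi_k:=\varkappa_k*\varkappa_{k+1}*\varkappa_{k+2}*\cdots,\qquad
\text{so that}\quad\Phi_k=\varkappa_k*\Phi_{k+1}.
\end{equation*}
Each $\Phi_k$ is a smooth probability density supported in $B_{r_k/7}$. It
satisfies $|D^i\Phi_k|\le Cr_k^{-n-i}$ for $i\le2$, and $\Phi_k\ge r_k^{-n}/C$
in $B_{r_k/16}$. For $x\in\Omega_k$, set
\begin{equation*}
m_k(x):=r_k\,a(x):D^2(\Phi_k*U)(x),\qquad U:=\sum_{i=1}^n|\partial_iu| .
\end{equation*}

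\begin{lem}\label{L:mass}
There is $C_0$, independent of $\theta$, such that at every point of $\Omega_k$
\begin{align}
|m_k|&\le Ce_k,\label{ma}\\
\varkappa_k*m_{k+1}^+&\le\theta\,m_k^++C\eta_k,\label{mb}\\
e_{k+1}&\le C_0\theta\,e_k+C(m_k^++\eta_k).\label{mc}
\end{align}
\end{lem}

\begin{proof}
Convolution with $D^2\Phi_k$ annihilates affine functions, so \eqref{ma}
follows from \eqref{abs}.

Fix $x\in\Omega_k$, and put $r=r_k$, $B=B_r(x)$, $\eta=\eta_k(x)$ and
$L=a(x):D^2$. Let $v$ be the replacement of $u$ in $B$ for equation
\eqref{freeze} with $y=x$, and let $V=\sum_i|\partial_iv|$. By \eqref{kato},
$\mu:=LV$ is a nonnegative measure in $B$. By \eqref{comp},
$\fint_B|U-V|\le Cr\eta$. For $y\in\frac18B$, replacing $a(y)$ by $a(x)$ in
the definition of $m_{k+1}(y)$ costs at most
$Cr\fint_B|\nabla U|\le C\eta$. Hence
\begin{equation}\label{mmu}
\begin{split}
m_k(x)&=r\,\Phi_k*\mu(x)+O(\eta),\\
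m_{k+1}(y)&=\theta r\,\Phi_{k+1}*\mu(y)+O(\eta),\qquad y\in\tfrac18B .
\end{split}
\end{equation}
Since $\mu\ge0$, we get
$m_{k+1}^+(y)\le\theta r\,\Phi_{k+1}*\mu(y)+C\eta$. Integrating against
$\varkappa_k(x-y)$ proves \eqref{mb}.

Let $B'=\frac1{16}B$. By \eqref{mmu} and the lower bound on $\Phi_k$,
\begin{equation}\label{mB}
r^{1-n}\mu(B')\le C(m_k^+(x)+\eta).
\end{equation}
Let $W$ be one of the functions $\partial_iv$, $|\partial_iv|$. Then
$|LW|\le\mu$ by \eqref{kato}. So in $B'$ we can write $W=h+z$, where $Lh=0$
and $z$ is a Green potential with $\fint_{B'}|z|\le Cr^{2-n}\mu(B')$. Taylor's
formula for $h$ in $2\theta B\subset\frac12B'$ gives
\begin{equation*}
\alpha(W;2\theta B)\le C_1\theta\,\alpha(W;B)+Cr^{1-n}\mu(B'),
\end{equation*}
with $C_1$ independent of $\theta$. Summing over $W$ and using \eqref{abs}, we
find $e(v;\theta B)\le C_0\theta\,e(v;B)+Cr^{1-n}\mu(B')$. On both balls the
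excesses of $u$ and $v$ differ by at most $C\eta$. With \eqref{mB}, this is
\eqref{mc}.
\end{proof}

We now fix $\theta$ so that $C_0\theta^{1-1/p}\le\frac12$. The exact
coefficient $\theta$ in \eqref{mb} is what allows us to reach the exponent
$1/p$ in the main estimate of this section.

\begin{theo}\label{T:decay}
Let $D_k\subset\Omega_k$, $k\ge0$, be open sets. Put $D_0'=D_0$ and
\begin{equation*}
D_{k+1}'=\{y\in D_{k+1}:B_{r_k/8}(y)\not\subset D_k\}.
\end{equation*}
Then, for all $l\ge0$,
\begin{equation}\label{decay}
\|e_l\|_{L^p(D_l)}\le C\sum_{k=0}^l\Big(\frac{r_l}{r_k}\Big)^{1/p}
\Big(\|e_k\|_{L^p(D_k')}+\|\eta_k\|_{L^p(D_k)}\Big).
\end{equation}
\end{theo}

\begin{proof}
Define Borel functions $T_k$ on $D_k$ by $T_0=e_0$ and
\begin{equation*}
T_{k+1}(y)=\min\Big\{e_{k+1}(y),\ \inf_{x\in D_k,\ |x-y|<r_k/8}
\big(T_k(x)+\eta_k(x)\big)\Big\}.
\end{equation*}
Thus $T_k(y)$ is an infimum of the brackets in \eqref{chain} over chains
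ending at $y$. Lemma~\ref{L:chain} and \eqref{ma} give
\begin{equation}\label{Te}
T_k\le e_k\le CT_k,\qquad m_k^+\le CT_k .
\end{equation}
We introduce
\begin{gather*}
Z_k=\frac1{r_k}\int_{D_k}m_k^+T_k^{p-1},\qquad
E_k=r_k^{-1/p}\|e_k\|_{L^p(D_k)},\\
I_k=r_k^{-1/p}\|e_k\|_{L^p(D_k')},\qquad
N_k=r_k^{-1/p}\|\eta_k\|_{L^p(D_k)} .
\end{gather*}
The part of $Z_k$ that comes from $D_k'$ is at most $CI_k^p$. For
$y\in D_{k+1}\setminus D_{k+1}'$, the definition of $T_{k+1}$ implies
\begin{equation*}
T_{k+1}(y)^{p-1}\le\int_{D_k}\varkappa_k(x-y)\big(T_k(x)+\eta_k(x)\big)^{p-1}dx .
\end{equation*}
By Fubini's theorem and \eqref{mb}, it follows that
\begin{equation*}
Z_{k+1}\le CI_{k+1}^p+\frac1{r_k}\int_{D_k}(m_k^++C\eta_k)(T_k+\eta_k)^{p-1}.
\end{equation*}
From \eqref{Te} we have
\begin{equation*}
m_k^+\big((T_k+\eta_k)^{p-1}-T_k^{p-1}\big)
\le C\big((T_k+\eta_k)^p-T_k^p\big)\le C\eta_k(e_k+\eta_k)^{p-1}.
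\end{equation*}
H\"older's inequality now yields
\begin{equation}\label{Z}
Z_{k+1}\le Z_k+CI_{k+1}^p+CN_k(E_k+N_k)^{p-1}.
\end{equation}
Also $(m_k^+)^p\le Cm_k^+T_k^{p-1}$ and
$D_{k+1}\setminus D_{k+1}'\subset D_k$. So \eqref{mc} and the choice of
$\theta$ give
\begin{equation}\label{E}
E_{k+1}\le\tfrac12E_k+I_{k+1}+C\big(Z_k^{1/p}+N_k\big).
\end{equation}
Let $R=\sum_{k\le l}(I_k+N_k)$ and $X=\max_{k\le l}E_k<\infty$. Since
$Z_0\le CI_0^p$, summing \eqref{Z} gives $Z_k\le CR(X+R)^{p-1}$ for $k\le l$.
Since $E_0=I_0$, \eqref{E} then gives
\begin{equation*}
X\le\tfrac12X+CR^{1/p}(X+R)^{1-1/p}.
\end{equation*}
By Young's inequality $X\le CR$, which contains \eqref{decay}.
\end{proof}

The excess controls the modulus of continuity of the Hessian.

\begin{lem}\label{L:mod}
For every open set $D\subset\Omega_k$,
\begin{equation*}
\omega_p(D^2u,r_k/2;D)\le C\sum_{j\ge k}\|e_j\|_{L^p(D)} .
\end{equation*}
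\end{lem}

\begin{proof}
Let $x\in\Omega_j$, and let the affine field $\ell$ attain $e_j(x)$. An
integration by parts gives $|\Phi_i*D^2u(y)-D\ell|\le Ce_j(x)$ for
$i\in\{j,j+1\}$ and $|y-x|\le r_j/2$. Telescoping, we get
$|D^2u-\Phi_k*D^2u|\le C\sum_{j\ge k}e_j$ in $\Omega_k$. We also get
$|\Phi_k*D^2u(x+h)-\Phi_k*D^2u(x)|\le Ce_k(x)$ for $|h|\le r_k/2$. The lemma
follows.
\end{proof}

\subsection{The boundary layer}

Let $S_r=\{x\in\Omega:d(x)<r\}$.

\begin{lem}\label{L:layer}
Let $0<s<1/p$, $1\le q\le\infty$ and
$Y(r):=\big\||D^2u|+|\nabla u|\big\|_{L^p(S_r)}$. Then
$[Y]_{s,q}\le C\|g\|_{B^s_{p,q}(\Omega)}$.
\end{lem}

\begin{proof}
We take $r\le r_*$, where $r_*$ is small and depends on $\Omega$. Suppose
that a function $W\ge0$ satisfies, for a fixed $\kappa\in(0,1)$,
\begin{equation}\label{rh}
\sup_{\Omega\cap B_{\kappa r}(x_0)}W^p\le Cr^{-n}\int_{\Omega\cap B_r(x_0)}W^p
\qquad\text{for all }x_0\in\partial\Omega .
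\end{equation}
We have $|S_{tr}\cap B_{\kappa r}(x_0)|\le Ctr^n$. So a covering with bounded
overlap gives $\|W\|_{L^p(S_{tr})}\le Ct^{1/p}\|W\|_{L^p(S_r)}$ for $0<t<1$.
We use this twice.

First let $W=\cM(g1_{\Omega\setminus S_r})\le\cM g$. For centres in
$B_{r/4}(x_0)$, only radii of at least $3r/4$ contribute to $W$. Its values in
$B_{r/4}(x_0)$ are therefore comparable, and \eqref{rh} holds. With
$X(r):=\|\cM g\|_{L^p(S_r)}$, we obtain
\begin{equation}\label{X}
X(tr)\le Ct^{1/p}X(r)+C\|g\|_{L^p(S_r)} .
\end{equation}

Next write $u=u_1+u_2$, where $Au_1=1_{S_r}Au$ and $u_1=0$ on
$\partial\Omega$. Theorem~\ref{T:max} gives
$\|u_1\|_{W^{2,p}(\Omega)}\le CX(r)$. We claim that
$W=|D^2u_2|+|\nabla u_2|$ satisfies \eqref{rh}. Flatten the boundary near
$x_0$; this preserves $(\mathbf H)$. Then $Au_2=0$ in a half-ball $B^+$ of
radius comparable to $r$, and $u_2=0$ on its flat side. Let
$\gamma=\fint_{B^+}\partial_nu_2$ and $z=u_2-\gamma x_n$. The function $z$ and
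its tangential derivatives vanish on the flat side, and $\partial_nz$ has mean
zero. Poincar\'e's inequality gives
$\|z\|_{L^p(B^+)}\le Cr^2\|D^2u_2\|_{L^p(B^+)}$. Moreover
$Az=-\gamma Ax_n$ has Lipschitz norm at most $C|\gamma|$. The local maximum
principle and the boundary Schauder estimate for $z$ prove the claim. Hence
\begin{equation}\label{Y}
Y(tr)\le Ct^{1/p}Y(r)+CX(r).
\end{equation}

For $x\in S_r$, a fixed fraction of $B_{2r}(x)$ lies outside $\Omega$. So
$\|g\|_{L^p(S_r)}\le C\omega_p(\widetilde g,2r;\R^n)$. Fix $t$ such that
$Ct^{1/p-s}\le\frac12$ in \eqref{X} and \eqref{Y}. Divide these inequalities
by $(tr)^s$, and take $\ell^q$ norms along finite parts of the sequence
$r=t^kr_*$. In each, the first term on the right is absorbed. We conclude by
\eqref{zero} and \eqref{Lp}.
\end{proof}

%-----------------------------------------------------------------------
\section{Sharp regularity for problem $(\mathcal E)$}
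%-----------------------------------------------------------------------

From now on $\beta$ is any maximal monotone graph with $0\in\beta(0)$, and
$g\in L^p(\Omega)$, $1<p<\infty$. Let $\beta^\eps$ be the Yosida approximation
of $\beta$. Let $g_\eps$ be the restriction to $\Omega$ of a mollification of
$\widetilde g$ at scale $\eps$. Section 3 applies to these data, and we denote
the solution by $(u_\eps,\xi_\eps)$.

\begin{lem}\label{L:limit}
Problem $(\mathcal E)$ has a unique solution $(u,\xi)$. As $\eps\to0$, the
pair $(u_\eps,\xi_\eps)$ converges to it weakly in
$W^{2,p}(\Omega)\times L^p(\Omega)$.
\end{lem}

\begin{proof}
If $z$ is the difference of two solutions, then $|z|\in W^{1,p}_0(\Omega)$ and
$A|z|\le0$ weakly, by Kato's inequality. The adjoint Dirichlet problem with
right-hand side $1$ has a nonnegative solution in $W^{1,p'}_0(\Omega)$.
Testing with it gives $z=0$.

By \eqref{Lp}, a subsequence of $(u_\eps,\xi_\eps)$ has a weak limit
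$(u,\xi)$, and $Au+\xi=g$. We may assume that
$u_\eps-\eps\xi_\eps\to u$ a.e. Whenever $t'\in\beta(t)$, we have
$(\xi_\eps-t')(u_\eps-\eps\xi_\eps-t)\ge0$. By Egorov's theorem this gives
$(\xi-t')(u-t)\ge0$ a.e. Letting $(t,t')$ run over a countable dense subset of
the graph, we obtain $\xi\in\beta(u)$ a.e. by maximality.
\end{proof}

The moduli $\omega_p$ are weakly lower semicontinuous, and by Fatou's lemma so
are the Besov norms. It is therefore enough to estimate $u_\eps$ uniformly in
$\eps$. We come to the main results.

\begin{theo}\label{T:global}
Let $\Omega$ be a bounded $C^3$ domain and let $A$ satisfy $(\mathbf H)$. Let
$1<p<\infty$, $0<s<1/p$ and $1\le q\le\infty$. There is
$C=C(\Omega,A,p,q,s)$ such that, for every maximal monotone graph $\beta$ with
$0\in\beta(0)$ and every $g\in B^s_{p,q}(\Omega)$, the solution of
$(\mathcal E)$ satisfies
\begin{equation*}
\|u\|_{B^{2+s}_{p,q}(\Omega)}+\|\xi\|_{B^s_{p,q}(\Omega)}
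\le C\|g\|_{B^s_{p,q}(\Omega)} .
\end{equation*}
\end{theo}

\begin{proof}
By \eqref{zero},
$\|g_\eps\|_{B^s_{p,q}(\Omega)}\le C\|g\|_{B^s_{p,q}(\Omega)}$. So we may work
under the assumptions of Section 3. Take $r_0=1$ and $D_k=\Omega_k$. The
inequalities of Minkowski and Poincar\'e, together with \eqref{Lp}, give
\begin{equation}\label{eta}
\|\eta_k\|_{L^p(D_k)}\le C\omega_p(g,r_k;\Omega)+Cr_k\|g\|_{L^p(\Omega)} .
\end{equation}
For $k\ge1$ we have $D_k'\subset S_{2r_{k-1}}$. Since
$e(u;B)\le C\fint_B|D^2u|$, it follows that
$\|e_k\|_{L^p(D_k')}\le CY(3r_{k-1})$. Likewise
$\|e_0\|_{L^p(D_0)}\le C\|g\|_{L^p(\Omega)}$. By Lemma~\ref{L:layer}, the
sequence
\begin{equation*}
t_k:=r_k^{-s}\big(\|e_k\|_{L^p(D_k')}+\|\eta_k\|_{L^p(D_k)}\big)
\end{equation*}
has $\ell^q$ norm at most $C\|g\|_{B^s_{p,q}(\Omega)}$.
Theorem~\ref{T:decay} reads
\begin{equation*}
r_l^{-s}\|e_l\|_{L^p(\Omega_l)}\le C\sum_{k\le l}\theta^{(l-k)(1/p-s)}t_k .
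\end{equation*}
Since $s<1/p$, the left-hand side satisfies the same $\ell^q$ bound.

Let $|h|\le r_k/2$ and $x,x+h\in\Omega$. Then either both points lie in
$\Omega_k$, or both lie in $S_{2r_k}$. So Lemma~\ref{L:mod} gives
\begin{equation*}
\omega_p(D^2u,r_k/2;\Omega)\le C\sum_{l\ge k}\|e_l\|_{L^p(\Omega_l)}+CY(2r_k).
\end{equation*}
Since $s>0$, Young's convolution inequality yields the estimate for $u$. The
estimate for $\xi=g-Au$ follows, because the coefficients are Lipschitz.
\end{proof}

\begin{theo}\label{T:end}
Let $\Omega$, $A$, $\beta$ be as in Theorem~\ref{T:global}, and let
$\Omega'\Subset\Omega$ be open. If $1<p<\infty$ and $0<r<1$, then
\begin{equation}\label{schauder}
\omega_p(D^2u,r;\Omega')\le Cr^{1/p}\|g\|_{L^p(\Omega)}
+C\int_0^1\min\Big\{1,\Big(\frac r\rho\Big)^{1/p}\Big\}\,
\omega_p(g,\rho;\Omega)\frac{d\rho}\rho .
\end{equation}
In particular,
\begin{equation}\label{endp}
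\|u\|_{B^{2+1/p}_{p,\infty}(\Omega')}+\|\xi\|_{B^{1/p}_{p,\infty}(\Omega')}
\le C\|g\|_{B^{1/p}_{p,1}(\Omega)} .
\end{equation}
For bounded $g$ we have
\begin{equation}\label{c11}
\|D^2u\|_{L^\infty(\Omega')}\le C\|g\|_{L^\infty(\Omega)}
+C\int_0^1\omega_\infty(g,\rho;\Omega)\frac{d\rho}\rho .
\end{equation}
The constants do not depend on $\beta$.
\end{theo}

\begin{proof}
Take $r_0=\frac14\min\{1,\dist(\Omega',\partial\Omega)\}$ and
$D_k=\{x:\dist(x,\Omega')<r_k\}$. Then $D_k'=\emptyset$ for $k\ge1$. We apply
Section 3 to $u_\eps$, with $\eps<r_0$. On $D_k$, the function $\eta_k$
involves $g_\eps$ only at distance greater than $\eps$ from $\partial\Omega$.
So \eqref{eta} holds with the original $g$ on the right. Write
$\omega_k^g=\omega_p(g,r_k;\Omega)$. As $\sum r_k^{1-1/p}<\infty$,
Theorem~\ref{T:decay} gives
\begin{equation*}
\|e_l\|_{L^p(\Omega')}\le Cr_l^{1/p}\|g\|_{L^p(\Omega)}
+C\sum_{k\le l}(r_l/r_k)^{1/p}\omega_k^g .
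\end{equation*}
Sum over $l\ge j$, use Lemma~\ref{L:mod}, and let $\eps\to0$. We obtain
\begin{equation*}
\omega_p(D^2u,r_j/2;\Omega')\le Cr_j^{1/p}\|g\|_{L^p(\Omega)}
+C\sum_{k\ge0}\min\{1,(r_j/r_k)^{1/p}\}\,\omega_k^g .
\end{equation*}
Since moduli are nondecreasing, this is \eqref{schauder} for $r\le r_0/2$. For
larger $r$ we use \eqref{Lp}. Bounding the minimum by $(r/\rho)^{1/p}$ and
using $\xi=g-Au$ gives \eqref{endp}.

If $g$ is bounded, then for $x\in\Omega'$
\begin{equation*}
\eta_k(x)\le C\omega_\infty(g,r_k;\Omega)+Cr_k^{1/2}\|u_\eps\|_{W^{2,2n}(\Omega)} .
\end{equation*}
So \eqref{c11} follows from \eqref{hess} and from \eqref{Lp} with $p=2n$.
\end{proof}

In the $C^{1,1}$ estimate the variables need not be separated.

\begin{theo}\label{T:dini}
Let $\Psi:B_1\times\R\to\R$ be bounded and nondecreasing in the second
variable. Assume that $|\Psi(x,t)-\Psi(y,t)|\le\varpi(|x-y|)$ for all
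$x,y,t$, where $\varpi$ is nondecreasing and
$\int_0^1\varpi(\rho)\,d\rho/\rho<\infty$. If $u\in H^2_{\rm loc}(B_1)$ and
\begin{equation}\label{incl}
\Psi(x,u(x)-0)\le\Delta u(x)\le\Psi(x,u(x)+0)\quad\text{a.e. in }B_1,
\end{equation}
then
\begin{equation*}
\|D^2u\|_{L^\infty(B_{1/2})}\le C(n)\Big(\|\nabla u\|_{L^1(B_{3/4})}
+\int_0^1\varpi(\rho)\frac{d\rho}\rho\Big).
\end{equation*}
\end{theo}

\begin{proof}
Mollify $\Psi$ in both variables. Let $w_\eps$ solve
$\Delta w_\eps=\Psi_\eps(x,w_\eps)$ in $B_{3/4}$, with $w_\eps=u$ on the
boundary. These functions are bounded in $W^{2,2n}(B_{3/4})$, so a subsequence
converges in $C^1(\overline B_{3/4})$ to some $w$. For fixed $t>0$ and small
$\eps$,
\begin{equation*}
\Psi(x,w-t)-\varpi(\eps)\le\Delta w_\eps\le\Psi(x,w+t)+\varpi(\eps).
\end{equation*}
Hence $w$ satisfies \eqref{incl} in $B_{3/4}$. Then
$(w-u)\Delta(w-u)\ge0$, and so $w=u$.

Given $y\in B_{1/2}$, apply Theorem~\ref{T:point}, rescaled to $B_{1/8}(y)$,
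to the function $w_\eps$. We take $P=0$, $\beta=\Psi_\eps(y,\cdot)$ and
$F(x)=\Psi_\eps(y,w_\eps(x))-\Psi_\eps(x,w_\eps(x))$, so that
$|F(x)|\le\varpi(|x-y|)$. Letting $l\to\infty$ bounds $|D^2w_\eps(y)|$ as
required. Then let $\eps\to0$.
\end{proof}

The next result shows that the threshold, and both fine indices in
\eqref{endp}, are optimal.

\begin{theo}\label{T:sharp}
Let $A=-\Delta$, $\beta=\beta_o$ and $1<p<\infty$, and let
$\Omega'\Subset\Omega$ be a ball.
\begin{itemize}
\item[(a)] There is a Lipschitz $g$ for which $D^2u$ belongs neither to
$B^{1/p}_{p,q}(\Omega')$ for any $q<\infty$, nor to
$B^s_{p,\infty}(\Omega')$ for any $s\in(1/p,1)$.
\item[(b)] There is $g\in\bigcap_{q>1}B^{1/p}_{p,q}(\Omega)$ for which
$D^2u\notin B^{1/p}_{p,\infty}(\Omega')$.
\end{itemize}
\end{theo}

\begin{proof}
Assume $0\in\Omega'$. Let $\chi\in C_c^\infty(\Omega'\cap B_{1/10})$ be
nonnegative and equal to $1$ near $0$. On $(-\frac1{10},\frac1{10})$, let
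$\Gamma=1$ for (a) and $\Gamma(t)=\log\log(1/|t|)$ for (b). Let $W(t)=0$ for
$t\le0$, and $W''=\Gamma1_{\{t>0\}}$. The pair
\begin{equation*}
u=\chi\,W(x_1)\ge0,\qquad\xi=-\chi\,\Gamma(x_1)1_{\{x_1<0\}}\le0
\end{equation*}
satisfies $u\xi=0$. So it solves $(\mathcal E)$ with
\begin{equation*}
g=-\chi\,\Gamma(x_1)-2W'(x_1)\partial_1\chi-W(x_1)\Delta\chi .
\end{equation*}
The last two terms belong to $W^{1,p}$, and in case (a) $g$ is Lipschitz. In
case (b) we have $|\Gamma'(t)|=1/(|t|\log(1/|t|))$, and for small $r$
\begin{equation*}
0\le\Gamma(t)-\Gamma(3r)\le\frac{\log(3r/|t|)}{\log(1/(3r))}
\qquad\text{if }|t|\le3r .
\end{equation*}
These give $\omega_p(g,r;\Omega)\le Cr^{1/p}/\log(1/r)$, so
$g\in B^{1/p}_{p,q}(\Omega)$ for every $q>1$. Near the origin
$\Delta u=\Gamma(x_1)1_{\{x_1>0\}}$. Hence
$\omega_p(D^2u,r;\Omega')\ge\Gamma(r)r^{1/p}/C$ for small $r$, which proves
both statements.
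\end{proof}

Finally we return to the control problem of \cite{Gh}. There $A$ is associated
with a coercive bilinear form with coefficients $a_{ij}$, $a_i$ and
$a_0\ge0$. It satisfies $(\mathbf H)$ when the $a_{ij}$ are of class $C^{1,1}$
and the other coefficients are Lipschitz. Given $z\in L^2(\Omega)$ and
$\nu>0$, let $\varphi^*$ be a solution of
\begin{equation*}
\min\Big\{\tfrac12\|\cT(\varphi)-z\|_{L^2(\Omega)}^2
+\tfrac\nu2\|\Delta\varphi\|_{L^2(\Omega)}^2,\ \varphi\in\mathcal U\Big\}.
\tag{$\mathcal P$}
\end{equation*}
Let $\varphi^\delta$ solve the problem obtained by adding
$\frac12\|\varphi-\varphi^*\|_{L^2(\Omega)}^2$ to the cost and replacing $\cT$
with $\cT^\delta$, for the penalization used in \cite{Gh}. Put
$y^*=\cT(\varphi^*)$, $y^\delta=\cT^\delta(\varphi^\delta)$, $\xi^*=f-Ay^*$
and $\xi^\delta=f-Ay^\delta$.

\begin{corol}\label{C:control}
Let $\Omega$ and $A$ be as in Theorem~\ref{T:global}. Let $0<s<1/2$ and
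$f\in H^s(\Omega)$.
\begin{itemize}
\item[(a)] For every $\varphi\in H^{2+s}(\Omega)\cap H^1_0(\Omega)$ and every
penalization,
\begin{equation*}
\|\cT(\varphi)\|_{H^{2+s}(\Omega)}+\|\cT^\delta(\varphi)\|_{H^{2+s}(\Omega)}
\le C\big(\|\varphi\|_{H^{2+s}(\Omega)}+\|f\|_{H^s(\Omega)}\big).
\end{equation*}
\item[(b)] Suppose also that $n\le3$ and that the form of $A$ is coercive.
Then $(y^*,\xi^*)\in H^{2+s}(\Omega)\times H^s(\Omega)$, and
$(y^\delta,\xi^\delta)\to(y^*,\xi^*)$ strongly in
$H^{2+t}(\Omega)\times H^t(\Omega)$ for $0\le t<s$. If
$f\in B^{1/2}_{2,1}(\Omega)$, then $y^*\in B^{5/2}_{2,\infty}(\Omega')$ for
all $\Omega'\Subset\Omega$.
\end{itemize}
\end{corol}

\begin{proof}
Part (a) is Theorem~\ref{T:global} with $p=q=2$ and $g=f-A\varphi$.

For (b) we use the following facts from \cite[Sections 3 and 4]{Gh}. As
$\delta\to0$, $\varphi^\delta\to\varphi^*$ weakly in $H^2(\Omega)$ and
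$y^\delta\to y^*$ in $H^1_0(\Omega)$. The function
$h^\delta=\Delta\varphi^\delta$ lies in $H^1_0(\Omega)$ and solves
$-\nu\Delta h^\delta=\mu^\delta+\varphi^\delta-\varphi^*$, where the
multipliers $\mu^\delta$ are bounded in $H^{-1}(\Omega)$. Hence
$\varphi^\delta$ is bounded in $H^3(\Omega)$, and $\varphi^*\in H^3(\Omega)$.
By (a), $y^\delta$ is bounded in $H^{2+s}(\Omega)$, and the convergence
follows by compact embedding. The last assertion is \eqref{endp}, since
$A\varphi^*\in H^1(\Omega)\subset B^{1/2}_{2,1}(\Omega)$.
\end{proof}

\begin{rem}
We compare these results with the classical estimates. For $A=-\Delta$ on
$\R^n$ and $g\in L^1\cap L^\infty$, the $L^1$ contraction and the maximum
principle (see \cite{BStr,BBC}) give
\begin{equation*}
\omega_p(\xi,r;\R^n)\le\big(2\|g\|_{L^\infty}\big)^{1-1/p}\,
\omega_1(g,r;\R^n)^{1/p}.
\end{equation*}
This reaches the rate $r^{1/p}$ only when $g$ has bounded variation. The
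interior estimate \eqref{schauder} is linear in the modulus of $g$, and it
reaches that rate as soon as $g\in B^{1/p}_{p,1}$, for instance when
$g\in C^{0,\gamma}$ with $\gamma>1/p$.

Theorem~\ref{T:dini} assumes more about the dependence on $x$ than \cite{IMN},
but it allows any monotone dependence on $u$. It covers
$\Psi=\lambda_+(x)1_{\{u>0\}}-\lambda_-(x)1_{\{u<0\}}$ with nonnegative Dini
coefficients, which may vanish. Monotonicity cannot be dropped, by the example
of Andersson and Weiss \cite{AW}.
\end{rem}

%-----------------------------------------------------------------------
\section*{Conclusion}
%-----------------------------------------------------------------------

Under hypothesis $(\mathbf H)$ and in a $C^3$ domain, the equation
$Au+\beta(u)\ni g$ has the same Besov regularity as the linear equation for
$1<p<\infty$ and $0<s<1/p$, uniformly over all maximal monotone graphs with
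$0\in\beta(0)$. At $s=1/p$ we have found the exact loss, which concerns only
the fine index. The endpoint estimates \eqref{endp} and \eqref{c11} are proved
in the interior only. We leave open their extension up to the boundary, as
well as the case of the Lipschitz domains and merely bounded lower order
coefficients allowed in \cite{Gh}.

\end{document}
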